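# Multi-armed bandit problem with precedence relations and arbitrary switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a multi-phase project in which a finished phase can be reopened, at a price that grows with the horizon $N$. We study this as a bandit problem with a common unknown parameter, in which some switches between arms are forbidden and the others have arbitrary costs of order $o(N)$. Chan, Fuh and Hu treated ordered groups of arms in which each switch is forbidden or has constant cost. Here we treat every graph of permitted switches and every scale of cost. First, we characterize the attainable polynomial rates of regret, and hence the existence of uniformly good strategies. Secondly, we find the smallest coefficient of $\log N$ in the regret of such strategies, and attain it with a bounded number of switches. Thirdly, for any prior on a finite parameter space, we determine the optimal Bayes payoff up to $o(\log N)$, even when no uniformly good strategy exists. Unlike the classical coefficients, these are given by nonconvex programs. With two phases and reopening cost $N^\gamma$, they already encode the vertex cover number of a graph.

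## 1. Introduction

Suppose that $K$ arms generate independent sequences of observations, whose laws depend on an unknown $\theta\in\Theta$. A pull of arm $a$ reveals the next term of its sequence, which may for instance be a Markov chain. The stationary mean reward of the arm is $\mu_a(\theta)$. Put $\mu^*(\theta)=\max_a\mu_a(\theta)$, and let $J(\theta)$ be the set of optimal arms.

A directed graph specifies which switches between arms are permitted. The first pull is from a given arm $o$, from which every arm can be reached. A permitted switch from $a$ to $b$ costs $c_N(a,b)\ge0$, where $c_N(a,b)=o(N)$. Staying at an arm is free. A strategy chooses the arms $\phi_1=o,\phi_2,\dots,\phi_N$ using $N$, a random seed and the past observations. Let $\mathcal F_t$ be generated by the seed and the first $t$ observations, so that $\phi_{t+1}$ is $\mathcal F_t$-measurable. The payoff is

$$W_N(\theta)=E_\theta\Big[\sum_{t=1}^N\mu_{\phi_t}(\theta)-\sum_{t=1}^{N-1}c_N(\phi_t,\phi_{t+1})\Big].\tag{1.1}$$

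This is the expected net reward for independent rewards, and it is within $O(1)$ of that reward for finite irreducible Markov chains.

A decision maker who knew $\theta$ would pay the least cost $d_N(\theta)$ of going from $o$ to $J(\theta)$. The regret is therefore

$$R_N(\theta)=N\mu^*(\theta)-d_N(\theta)-W_N(\theta).\tag{1.2}$$

A strategy is *uniformly good* if $R_N(\theta)=o(N^\alpha)$ for all $\alpha>0$ and $\theta\in\Theta$.

The best coefficient of $\log N$ in (1.2) is known at two extremes. For free switches it was found by Lai and Robbins [16], Agrawal, Teneketzis and Anantharam [2], and Graves and Lai [10]. Constant costs do not change it [1, 10]. For forbidden returns along a chain of arms or groups, it was found by Hu and Wei [13], Fuh and Hu [9], and Chan, Fuh and Hu [5, 6]. Each of these coefficients is the value of a linear program, obtained by comparing $\theta$ with one alternative at a time. Work on general switching costs has given worst-case rates [15] and constant-factor approximations to Bayes problems [11]. Optimal index rules do not exist in general [3].

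Between the extremes, one might expect that a return costing $N^\gamma$ merely lowers the evidence needed to leave a phase from $\log N$ to $\gamma\log N$. This is false. A return that is necessary under one false parameter may be wasteful under another, and the arms ahead may be unable to tell the two apart. A strategy must prepare for this conflict even though neither parameter is true. We identify the exact condition, called viability, under which all such conflicts can be resolved.

The article is arranged as follows. Section 2 gives the assumptions and defines viability. Section 3 proves the lower bounds, and Section 4 constructs strategies that attain them. Section 5 gives the expansion of the Bayes payoff. Section 6 makes the answer explicit for the multi-phase problem of [5] with costly returns. Three lemmas are proved in the Appendix.

## 2. The assumptions and viability

### 2.1. The assumptions

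Let $\Theta$ be a compact metric space, and let the observations take values in a standard Borel space. The first $n$ observations of arm $a$ have a density $L_{a,n}(\theta)$ that is continuous in $\theta$ and whose set of positivity does not depend on $\theta$. Put $S_{a,n}(\theta,\lambda)=\log[L_{a,n}(\theta)/L_{a,n}(\lambda)]$. Two parameters *agree on* a set of arms if they give the same law to the sequence of each arm in the set.

A1. The means $\mu_a$ and the information numbers $I_a:\Theta^2\to[0,\infty)$ are continuous. Moreover, $I_a(\theta,\lambda)=0$ if and only if $\theta$ and $\lambda$ agree on $a$, and then $\mu_a(\theta)=\mu_a(\lambda)$.

A2. For every $\eta>0$ there is $c>0$ such that, for all $a$ and all large $n$,

$$\sup_\theta P_\theta\Big\{\sup_\lambda\big|n^{-1}S_{a,n}(\theta,\lambda)-I_a(\theta,\lambda)\big|>\eta\Big\}\le e^{-cn}.\tag{2.1}$$

A3. There is a closed walk from $o$, of total cost $o(\log N)$, such that no two distinct parameters agree on all of its arms.

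We assume A1 and A2 throughout. They hold for exponential families whose natural parameter depends continuously on $\theta$ and stays in the interior of its domain. They also hold for finite irreducible Markov chains with known initial state and continuous transition probabilities of fixed support. In both cases $S_{a,n}/n$ is an affine function, with bounded coefficients, of exponentially concentrated averages. A2 asks for more than the second moment condition of [5].

Condition A3 corresponds to the requirement in [5] that the first group identify $\theta$. It is needed only for Theorem 2(c).

### 2.2. Routings and charges

The *state* of a pull is $(B,a)$, where $a$ is the arm pulled and $B$ is the set of arms visited so far, including $a$. A *walk* is a sequence $(a_0,\dots,a_p)$ of arms joined by permitted switches. Write $B_k=\{a_0,\dots,a_k\}$. The $k$th *instruction* of the walk is to go to $a_{k+1}$ if $k<p$, and to stop if $k=p$.

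A *plan* is a walk together with amounts $z_0,\dots,z_p\in[0,\infty]$. The amount $z_k$ represents $z_k\log N$ pulls at visit $k$. We use the convention $0\cdot\infty=0$.

Consider a family of plans, indexed by parameters and starting at the same arm. It is *compatible* if the following holds for every $\lambda$ and $k$: whenever $\lambda'$ agrees with $\lambda$ on the set $B_k$ of the plan of $\lambda$, the two plans have the same amounts and instructions at visits $0,\dots,k$.

A compatible family of walks, with amounts ignored, is a *routing*. It describes an agent who learns the law of an arm upon arriving there. Routings are close to the decision trees of the adaptive travelling salesman problem [12].

**Lemma 1.** *Every plan can be shortened to one with at most $K^3$ switches, so that:*

(i) *its switches form a subsequence of the original switches, and each is made from the same state as before and after at least the same total amount on every arm;*

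(ii) *the final state and the total amount in each state are unchanged;*

(iii) *compatible families remain compatible.*

Let $C\subset\Theta$ be finite, and give it a positive prior. Among routings on $C$ from $a$, let $g(C,a)$ be the largest expected mean of the final arm. Let $h_N(C,a)$ be the least expected switching cost of a routing that attains $g(C,a)$. Both extrema exist by Lemma 1, and $h_N=o(N)$.

We use two choices of $C$ for a parameter $\lambda$ in a state $(B,a)$.

- For *individual charges*, $C=\{\lambda\}$. These measure the regret (1.2).
- For *pooled charges*, $\Theta$ is finite with a positive prior $\pi$. The set $C$ consists of the parameters that agree with $\lambda$ on $B$, with the conditional prior. These charges are used for the Bayes problem.

A pull in state $(B,a)$ and a switch from that state to $b$ are charged, respectively,

$$\Delta_\lambda(B,a)=g(C,a)-\mu_a(\lambda),\tag{2.2}$$

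$$r_{N,\lambda}(B,a,b)=\begin{cases}c_N(a,b)+h_N(C,b)-h_N(C,a)&\text{if }g(C,b)=g(C,a),\\ C_0N&\text{otherwise.}\end{cases}\tag{2.3}$$

Here $C_0=1+2\max_{a,\theta}|\mu_a(\theta)|$. A routing from $a$ may stop at once or go to $b$. Hence $g(C,b)\le g(C,a)$, all charges are nonnegative, and $\Delta_\lambda(B,a)=0$ implies $h_N(C,a)=0$.

Individual charges do not depend on $B$. While an optimal arm remains reachable, (2.2) is then the usual gap and (2.3) is the cost of a detour. Individual switching charges depend on $\lambda$ only through the ordering of the means.

Thus either system contains only finitely many sequences (2.3). We assume that the limits

$$\gamma_\lambda(B,a,b)=\lim_N\frac{\log(1+r_{N,\lambda}(B,a,b))}{\log N}\in[0,1],\qquad \kappa_\lambda(B,a,b)=\lim_N\frac{r_{N,\lambda}(B,a,b)}{\log N}\in[0,\infty]\tag{2.4}$$

exist. They do if the costs are finite sums of terms $cN^x(\log N)^y$. For arbitrary costs, every sequence of horizons has a subsequence along which they exist, and the results hold along it. We call $\gamma_\lambda$ the *exponent* of the switch.

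Let $G(\lambda)$ be the total charge to $\lambda$ of all pulls and switches, and let $G^-(\lambda)$ be the total up to pull $\lfloor N/2\rfloor$. For a positive prior on a finite $\Theta$, put

$$W_N(\pi)=\sum_\theta\pi(\theta)W_N(\theta),\qquad V_N(\pi)=Ng(\Theta,o)-h_N(\Theta,o).\tag{2.5}$$

**Lemma 2.** *For individual charges there is $c=c(\theta)>0$ such that, for all large $N$ and all strategies,*

$$E_\theta\min\{G^-(\theta),cN\}\le R_N(\theta)\le E_\theta G(\theta).\tag{2.6}$$

*The upper bound holds from an $N$ that does not depend on $\theta$. For pooled charges, similarly,*

$$\sum_\theta\pi(\theta)E_\theta\min\{G^-(\theta),cN\}\le V_N(\pi)-W_N(\pi)\le\sum_\theta\pi(\theta)E_\theta G(\theta).\tag{2.7}$$

### 2.3. Viability

A walk $w$ started in state $(B,a)$ passes through the states $(B\cup B_k,a_k)$. Put $\Gamma_\lambda(w)=1$ if $\Delta_\lambda>0$ in its final state. Otherwise let $\Gamma_\lambda(w)$ be the largest exponent of its switches, or $0$ if it has none. Following $w$ and staying at its last arm costs $\lambda$ at most $N^{\Gamma_\lambda(w)+o(1)}$.

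A function $e:\Theta\to[0,\infty]$ is *viable* at $(B,a)$ if some routing $(w^\lambda)$ from $a$ satisfies

$$\Gamma_\lambda(w^\lambda)\le e(\lambda)\quad\text{for all }\lambda.\tag{2.8}$$

To interpret (2.8), suppose that the present situation arises with probability $N^{-e(\lambda)}$ under $\lambda$. Then $\lambda$ can afford a further loss of $N^{e(\lambda)}$. Viability says that a single continuation respects all these budgets.

Viability on a subset of $\Theta$ is defined in the same way. A function that is viable on every finite subset is viable. Indeed, Lemma 1 leaves finitely many walks for each $\lambda$, and compatibility is a condition on pairs, so Tychonoff's theorem applies. For finite $\Theta$ and free or forbidden switches, viability of $0$ is akin to limit-sure winning in multiple-environment decision processes [7].

For a parameter $\theta$ and a plan from $o$, define the evidence

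$$e_k(\lambda)=\sum_{j\le k}z_jI_{a_j}(\theta,\lambda).$$

The plan is *feasible* for $\theta$ if it satisfies the following conditions.

F1. $e_k(\lambda)\ge\gamma_\lambda(B_k,a_k,a_{k+1})$ for all $k<p$ and all $\lambda$.

F2. $e_k$ is viable at $(B_{k+1},a_{k+1})$ for all $k<p$.

F3. $e_p(\lambda)\ge1$ whenever $\Delta_\lambda(B_p,a_p)>0$.

Its *cost* is

$$\sum_{k\le p}z_k\Delta_\theta(B_k,a_k)+\sum_{k<p}\kappa_\theta(B_k,a_k,a_{k+1}).\tag{2.9}$$

Shortening preserves feasibility and does not increase the cost.

Let $z(\theta)$ be the infimum of (2.9) over feasible plans. More generally, for a finitely supported prior $\pi$, let $z(\pi)$ be the infimum of the $\pi$-average cost over compatible families of feasible plans indexed by the support of $\pi$. Unless stated otherwise, the charges are individual.

## 3. The regret lower bound

**Theorem 1.** (a) *Let $\alpha:\Theta\to[0,1]$. If some strategy has $R_N(\lambda)\le N^{\alpha(\lambda)+o(1)}$ for every $\lambda$, then $\alpha$ is viable at the initial state.*

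(b) *For every uniformly good strategy and every finitely supported prior $\pi$,*

$$\liminf_{N\to\infty}\sum_\theta\pi(\theta)R_N(\theta)/\log N\ge z(\pi).\tag{3.1}$$

*In particular, $\liminf R_N(\theta)/\log N\ge z(\theta)$ for every $\theta$.*

The proof combines the change of measure of Lai and Robbins [16] with the following coupling of several alternatives. The lemma holds for either system of charges.

**Lemma 3.** *Suppose that $e$ is not viable at $(B,a)$. Then there are $\varepsilon>0$ and a finite set $F\subset\{\lambda:e(\lambda)+3\varepsilon<1\}$ with the following property. For large $N$, every strategy and every stopping time $\sigma\le N/4$,*

$$\sum_{\lambda\in F}P_\lambda\big\{G^-(\lambda)\ge N^{e(\lambda)+2\varepsilon}\,\big|\,\mathcal F_\sigma\big\}\ge1\tag{3.2}$$

*almost surely on the event that pull $\sigma+1$ has state $(B,a)$.*

*Proof.* Choose a finite set $F_0$ on which $e$ is not viable. Choose $\varepsilon$ so that, for each $\lambda\in F_0$, the interval $(e(\lambda),e(\lambda)+3\varepsilon]$ contains neither $1$ nor an exponent. Then $e+3\varepsilon$ is not viable on $F_0$. Put $F=\{\lambda\in F_0:e(\lambda)<1\}$.

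Given $\mathcal F_\sigma$, continue the strategy under all $\lambda\in F_0$ on one probability space. For each arm, draw the future observations from their conditional law, using the same draw for parameters that agree on that arm. Use independent draws for different arms. Two continuations then coincide for as long as they have sampled only arms on which their parameters agree. Consequently, cutting all continuations at any common time gives a routing on $F_0$.

Suppose that, in some outcome, $G^-(\lambda)<N^{e(\lambda)+2\varepsilon}$ on the continuation of every $\lambda\in F$. Each of these continuations has only $O(N^{1-\varepsilon})$ positively charged pulls up to time $N/2$. Hence there is a time in $(N/4+1,N/2]$ at which all their pulls have zero charge.

Cut there. For large $N$, no switch in the walk of $\lambda\in F$ has exponent above $e(\lambda)+3\varepsilon$. For $\lambda\notin F$ we have $\Gamma_\lambda\le1\le e(\lambda)$. So $e+3\varepsilon$ is viable on $F_0$, a contradiction. At least one of the events in (3.2) therefore occurs in every outcome of the coupling. □

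*Proof of Theorem 1.* If $\alpha$ is not viable, apply Lemma 3 with $\sigma=0$. By Markov's inequality and (2.6), the left side of (3.2) tends to zero. This proves (a).

For (b), we prove a statement that holds for either system of charges. If $E_\lambda\min\{G^-(\lambda),N\}\le N^{o(1)}$ for every $\lambda$, then for every $c>0$,

$$\liminf_N\sum_\theta\pi(\theta)E_\theta\min\{G^-(\theta),cN\}/\log N\ge z(\pi).\tag{3.3}$$

Together with (2.6), this gives (3.1).

Let $\tau$ be the first time at which $\lfloor N/(4K^2)\rfloor$ pulls have been made in one state. A trajectory has at most $K^2$ states, so $\tau\le N/4$. Record the trajectory up to $\tau$ as a plan, dividing the numbers of pulls by $\log N$, and shorten it. Under $\theta$, call the resulting random plan $Q_N^\theta$.

Couple the trajectories for all $\theta$ in the support of $\pi$ as in Lemma 3. The family $(Q_N^\theta)$ is then compatible. It takes values in a finite disjoint union of cubes $[0,\infty]^k$, in which compatibility is a closed condition. Pass to a subsequence that realizes the lower limit in (3.3) and along which the family converges in law to a compatible family $(Q^\theta)$.

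We claim that each $Q^\theta$ is almost surely feasible. By the portmanteau theorem and separability, it suffices to show that every infeasible plan has an open neighborhood $U$ with $P_\theta\{Q_N^\theta\in U\}\to0$. Fix such a plan.

If F1 or F2 fails at $k$, put $e=e_k$. Let $\sigma$ be the first time at which the strategy decides to switch from $(B_k,a_k)$ to $a_{k+1}$, truncated at $\lfloor N/4\rfloor$. Let $H$ be the event that it does so at $\sigma$.

If F3 fails, put $k=p$, $e=e_p$ and $\sigma=\tau$. Let $H$ be the event that pull $\tau$ has state $(B_p,a_p)$.

In every case, (3.2) holds on $H$ for some $\varepsilon>0$ and some finite $F\subset\{e+3\varepsilon<1\}$. For F2 this is Lemma 3. For F1 and F3, take $F$ to consist of one violating parameter; the switch, or the pulls in the final state, already incur the required charge.

Let $H'$ be the part of $H$ on which, for all $\lambda\in F$, the log likelihood ratio of $\theta$ to $\lambda$ at time $\sigma$ is at most $(e(\lambda)+\varepsilon)\log N$. Integrate (3.2) over $H'$ under $P_\theta$, and change measure in each term. This gives

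$$P_\theta(H')\le\sum_{\lambda\in F}N^{e(\lambda)+\varepsilon}P_\lambda\{G^-(\lambda)\ge N^{e(\lambda)+2\varepsilon}\}\le N^{-\varepsilon}\sum_{\lambda\in F}E_\lambda\min\{G^-(\lambda),N\}\to0.\tag{3.4}$$

Let $U$ consist of the plans with the same walk whose $j$th amount is less than $z_j+\beta$ whenever $z_j<\infty$. On $\{Q_N^\theta\in U\}$ the event $H$ occurs. Moreover, by Lemma 1, arm $a$ has been pulled at most $\sum_{j\le k,\,a_j=a}(z_j+\beta)\log N$ times by time $\sigma$.

If this bound is infinite, then $I_a(\theta,\lambda)=0$ for $\lambda\in F$, because $e(\lambda)<\infty$. Such an arm contributes nothing to the likelihood ratio. For the other arms, A2 and the Borel–Cantelli lemma give

$$\max_{0\le n\le x\log N}S_{a,n}(\theta,\lambda)/\log N\to xI_a(\theta,\lambda)\quad P_\theta\text{-a.s.}$$

For small $\beta$ we conclude that $P_\theta\{Q_N^\theta\in U\}\le P_\theta(H')+o(1)$. This proves the claim.

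Finally, $G^-(\theta)$ is at least the total charge of the pulls and switches recorded in $Q_N^\theta$. By Skorokhod's representation and Fatou's lemma, the left side of (3.3) is at least the expected $\pi$-average cost of $(Q^\theta)$. This is at least $z(\pi)$. □

**Corollary 1.** *If all switches are permitted and cost $o(\log N)$, then $z(\theta)$ is the constant of Graves and Lai* [10]:

$$z(\theta)=\inf\Big\{\sum_{a\notin J(\theta)}[\mu^*(\theta)-\mu_a(\theta)]z_a:\ z_a\ge0,\ \sum_{a\notin J(\theta)}z_aI_a(\theta,\lambda)\ge1\text{ for all }\lambda\in\mathcal B(\theta)\Big\}.$$

*Here the bad set $\mathcal B(\theta)$ consists of those $\lambda$ that agree with $\theta$ on $J(\theta)$ and have $J(\lambda)\cap J(\theta)=\emptyset$.*

*Proof.* All limits in (2.4) vanish, so F1 holds. Visiting every arm and then going to a best one shows that F2 holds. Condition F3 with $\lambda=\theta$ puts the final arm in $J(\theta)$. Infinite amounts on $J(\theta)$ cost nothing, and they leave F3 to be checked exactly on $\mathcal B(\theta)$. □

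The next corollary shows that large symmetric costs create precedence relations on their own.

**Corollary 2.** *Let the arms be $1,\dots,K$ with $o=1$. Let all switches be permitted, with $c_N(a,b)=N^\gamma|a-b|$ and $0<\gamma<1$. Suppose that each arm identifies the parameter and that optimal arms are unique. Then $z(\theta)$ is $\gamma$ times the value of the linear program of Hu and Wei* [13] *for irreversible allocation.*

*Proof.* Let $\Theta_k$ be the set on which arm $k$ is optimal, and let $\theta\in\Theta_\ell$. For $\lambda\in\Theta_k$, a switch from $a$ to $b$ has charge zero if $b$ lies between $a$ and $k$, and has exponent $\gamma$ otherwise.

By F1 and F3 with $\lambda=\theta$, a feasible walk increases from $1$ to $\ell$. F2 always holds, because a routing learns $\lambda$ at its first arm. An infinite final amount satisfies F3. Giving skipped arms amount zero, F1 becomes

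$$\sum_{a\le k}z_aI_a(\theta,\lambda)\ge\gamma\quad\text{for }\lambda\in\Theta_k,\ k<\ell.$$

These are the constraints of [13] with $\gamma$ in place of $1$. □

## 4. Efficient strategies

Let $\Theta_m$ be the set of $\theta$ for which every difference $|\mu_a(\theta)-\mu_b(\theta)|$ is zero or at least $1/m$. These compact sets increase to $\Theta$. On each of them, $\gamma_\lambda$, $\kappa_\lambda$ and $\Gamma_\lambda(w)$ are locally constant in $\lambda$. We construct a strategy for each $m$, and later let $m$ increase slowly with $N$.

We first need to carry out a routing when the laws of the arms are only estimated. Put

$$\rho_b(\lambda,\lambda')=\sup_\theta|I_b(\theta,\lambda)-I_b(\theta,\lambda')|.$$

This continuous pseudometric vanishes exactly when $\lambda$ and $\lambda'$ agree on $b$.

A *rule* receives a reading $x_b\in\Theta$ on arriving at arm $b$. It makes finitely many comparisons of the form $\rho_b(x_b,x)<s$, and issues an instruction determined by the comparisons made so far. Applied to the exact readings $x_b=\lambda$, a rule gives a routing.

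**Lemma 4.** *For each walk $w$ from $a$, let $O_w^1\subset O_w^2\subset\cdots$ be open in $\Theta_m$. Suppose that a routing on $\Theta_m$ with at most $K^3$ switches has $\lambda\in\bigcup_MO^M_{w^\lambda}$ for all $\lambda$. Then there are $M$, $\beta>0$ and a rule with at most $K^3$ switches with the following property: if $\lambda\in\Theta_m$ and all readings satisfy $\rho_b(\lambda,x_b)\le\beta$, then the resulting walk $w$ has $\lambda\in O_w^M$.*

To *run* a rule, pull each visited arm at least once, and until it has $n^+=\lceil(\log N)^2\rceil$ observations. Take as reading the maximum likelihood estimate from its first $n^+$ observations. On the instruction to stop, pull the current arm until time $N$.

Under $\lambda$, outside the event in (2.1), this estimate satisfies $I_b(\lambda,x_b)\le\eta$. By compactness, this implies $\rho_b(\lambda,x_b)\le\beta$ when $\eta$ is small. Hence

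$$\sup_\lambda P_\lambda\{\rho_b(\lambda,x_b)>\beta\text{ for some }b\}\le Ke^{-c(\log N)^2}.\tag{4.1}$$

An *$(m,M)$-plan* for $\theta\in\Theta_m$ is a plan of finite cost, with at most $K^3$ switches and amounts at most $M$, that satisfies F1–F3 with $\lambda$ restricted to $\Theta_m$.

**Lemma 5.** *Take a shortened feasible plan of finite cost for $\theta\in\Theta_m$, and let $s>1$. For large $M$, replacing each $z_k$ by $\min\{sz_k,M\}$ gives an $(m,M)$-plan.*

*Proof.* The new evidence $e_k^M$ is continuous and increases to $se_k$. The sets

$$O_w^M=\{\lambda\in\Theta_m:\ \Gamma_\lambda(w)=0\text{ or }\Gamma_\lambda(w)<e_k^M(\lambda)\}$$

are open, and their union contains every $\lambda\in\Theta_m$ with $\Gamma_\lambda(w)\le e_k(\lambda)$. Lemma 4, with exact readings, gives F2. For F1 and F3, replace $\Gamma_\lambda(w)$ by the required threshold. The resulting open sets increase to $\Theta_m$, so one of them equals $\Theta_m$. □

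Suppose now that $0$ is viable at the initial state. Fix $m$ and $M$. Let $\gamma_0$ be the least of $1$ and the positive exponents, and put

$$\varepsilon=1/m,\qquad n^-=\lceil\varepsilon\log N\rceil,\qquad\eta=\frac{\varepsilon\gamma_0}{4(K^3+1)(2M+1)}.$$

The strategy uses a finite list of finite compatible families of $(m,M)$-plans, to be specified in the proof of Theorem 2. Its first three stages are modelled on [5, 6]. Testing and then falling back on another strategy is also used in [8], and efficiency with few batches is obtained for independent arms in [14]. Here the fallback depends on the evidence already certified.

1. *Estimation.* Select a family from the list. In Theorem 2(b) there is only one, and no sampling is needed. In Theorem 2(c), go once around the closed walk in A3, take $n^-$ observations from each of its arms, and select on the basis of their joint maximum likelihood estimate $\widehat\theta$. Set $k=0$. If no family is selected, go to stage 4.

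2. *Experimentation.* Pull the current arm $a_k$ at least once, and until it has $n^-$ observations. Among the remaining members of the family, let $\vartheta$ maximize $L_{a_k,n^-}$. Discard those that do not agree with $\vartheta$ on $a_k$. By compatibility, the remaining plans have the same amounts and instructions through visit $k$. Continue until the arm has $n_k=\lceil y_k\log N\rceil$ observations, where
$$y_k=\sum_{j\le k,\ a_j=a_k}[(1+\varepsilon)z_j+\varepsilon].$$

3. *Testing.* Check whether
$$S_{a_k,n_k}(\vartheta,\lambda)\ge n_k[I_{a_k}(\vartheta,\lambda)-\eta]\quad\text{for all }\lambda\in\Theta.\tag{4.2}$$
If not, go to stage 4. Otherwise follow the $k$th instruction: either switch, increase $k$ and return to stage 2, or pull $a_k$ until time $N$.

4. *Recovery.* The evidence $e_{k-1}$ of the current plan is viable at $(B_k,a_k)$, where $e_{-1}=0$. Run the rule that Lemma 4 provides for the sets
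$$O_w=\{\lambda\in\Theta_m:\ \Gamma_\lambda(w)=0\text{ or }\Gamma_\lambda(w)<(1+\varepsilon/2)e_{k-1}(\lambda)\}.\tag{4.3}$$

**Theorem 2.** (a) *If $\alpha:\Theta\to[0,1]$ is lower semicontinuous and viable at the initial state, then some strategy has $R_N(\lambda)\le N^{\alpha(\lambda)+o(1)}$ for every $\lambda$. Hence a uniformly good strategy exists if and only if $0$ is viable there.*

*Suppose next that this condition holds.*

(b) *For every finitely supported prior $\pi$, some uniformly good strategy has*

$$\sum_\theta\pi(\theta)R_N(\theta)/\log N\to z(\pi).$$

*Thus, for every $\theta$, the best coefficient attainable at $\theta$ is exactly $z(\theta)$.*

(c) *Assume A3, and let $\nu$ be any Borel probability measure on $\Theta$. A single uniformly good strategy has $R_N(\theta)/\log N\to z(\theta)$ for $\nu$-almost every $\theta$, and also for every $\theta$ at which $z(\theta)$ is approached by plans with finite amounts. If $\Theta$ is countable, a single strategy attains $z(\theta)$ at every $\theta$.*

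*In each part, the number of switches is bounded by a constant that does not depend on $N$.*

*Proof.* In each part we obtain bounds for the $m$th strategy that hold for $N\ge N_m$, uniformly over the relevant parameters in $\Theta_m$. We take $N_m$ increasing, and use the $m$th strategy when $N_m\le N<N_{m+1}$. The number of switches is at most $2K^3$, plus the length of the closed walk in part (c). Below, $C$ denotes constants that do not depend on $m$ or $M$.

For (a), run the rule that Lemma 4 provides for $O_w=\{\lambda\in\Theta_m:\Gamma_\lambda(w)<\alpha(\lambda)+1/m\}$. We always have $G(\lambda)\le CN$. By (4.1) and (2.6), $R_N(\lambda)\le N^{\alpha(\lambda)+2/m}$ on $\Theta_m$ for large $N$. This proves (a), the converse being Theorem 1(a).

We next bound the charges of the four-stage strategy, for either system. For a plan in the list, each test (4.2) is an event determined by a fixed number of observations of one arm. Since $E_\lambda\exp S_{a,n}(\vartheta,\lambda)=1$, test $k$ is passed with $P_\lambda$-probability at most $N^{-y_k[I_{a_k}(\vartheta,\lambda)-\eta]}$. Using the last test on each arm and the independence of the arms, we get

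$$P_\lambda\{\text{tests }0,\dots,k\text{ of this plan are passed}\}\le N^{-(1+\varepsilon)e_k(\lambda)+\varepsilon\gamma_0/4}.\tag{4.4}$$

The remaining members of a family agree on every arm visited in stage 2. Thus the tests already performed are those of each remaining plan.

Let $Y_\lambda$ be the total charge of the switches with positive exponent and of the pulls made after an instruction to stop. Let $\lambda\in\Theta_m$. The event in (4.1) contributes $o(1)$ to $E_\lambda Y_\lambda$.

Outside that event, each positive contribution to $Y_\lambda$ has size at most $N^{\Gamma+o(1)}$ for some $\Gamma\ge\gamma_0$. By F1, F3 and (4.3), it is incurred only after passing tests $0,\dots,k$ of a plan with $(1+\varepsilon/2)e_k(\lambda)\ge\Gamma$. Since $(1+\varepsilon)/(1+\varepsilon/2)\ge1+\varepsilon/3$, (4.4) bounds its expectation by

$$N^{\Gamma-(1+\varepsilon/3)\Gamma+\varepsilon\gamma_0/4+o(1)}\le N^{-\varepsilon\gamma_0/12+o(1)}.$$

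There are finitely many plans, visits and recovery walks to sum over.

Let $u_N=N^{o(1)}$ be $(\log N)^2$ plus the largest switching charge of exponent zero. For large $N$, at most $Kn^++C$ pulls precede the instruction to stop. Therefore

$$G(\lambda)\le Cu_N+Y_\lambda,\qquad\sup_{\lambda\in\Theta_m}E_\lambda Y_\lambda\to0.\tag{4.5}$$

In particular, the final strategy is uniformly good.

For (b), we may assume $z(\pi)<\infty$ and take $m$ so large that $\Theta_m$ contains the support of $\pi$. By Lemmas 1 and 5, there are $M$ and a compatible family of $(m,M)$-plans with average cost at most $z(\pi)+\varepsilon$. Use this family alone.

Let $\theta$ be in the support. By A2 with a small enough tolerance, with $P_\theta$-probability at least $1-N^{-c}$ the parameter $\theta$ is never discarded and every test is passed. The strategy then follows the plan of $\theta$. If $v$ is the cost of that plan, then on this event

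$$G(\theta)\le[(1+\varepsilon)v+C\varepsilon+o(1)]\log N.\tag{4.6}$$

By (4.5), the complementary event contributes at most $CN^{-c}u_N+o(1)=o(1)$ to $E_\theta G(\theta)$. Letting $m$ increase, we obtain, for either system of charges,

$$\limsup_N\sum_\theta\pi(\theta)E_\theta G(\theta)/\log N\le z(\pi).\tag{4.7}$$

Now (b) follows from (2.6) and Theorem 1.

For (c), let $z_{m,M}(\theta)$ be the infimum cost of an $(m,M)$-plan for $\theta$. Choose $\delta>0$ so that any $\theta,\vartheta\in\Theta_m$ within distance $3\delta$ have the same ordering of means, have pull charges within $\varepsilon/M$, and satisfy

$$\sup_{a,\lambda}|I_a(\theta,\lambda)-I_a(\vartheta,\lambda)|\le\eta/4.$$

Partition $\Theta_m$ into finitely many cells of diameter at most $\delta$. In each cell where $\inf z_{m,M}$ is finite, choose a parameter and an $(m,M)$-plan for it with cost within $\varepsilon$ of that infimum. These one-member families form the list. In stage 1, select the cheapest one whose cell is within distance $\delta$ of $\widehat\theta$.

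Let $\theta\in\Theta_m$ and $z_{m,M}(\theta)<\infty$. By A2, A3 and compactness, the following holds with probability at least $1-N^{-c}$, uniformly in $\theta$: the estimate $\widehat\theta$ is within $\delta$ of $\theta$, and the deviations in (2.1) are at most $\eta/4$ at all the test sizes in the list.

On this event the selected plan has cost at most $z_{m,M}(\theta)+\varepsilon$, and its parameter $\vartheta$ is within $3\delta$ of $\theta$. All its tests are passed, because

$$\frac{S_{a,n}(\vartheta,\lambda)}n=\frac{S_{a,n}(\theta,\lambda)-S_{a,n}(\theta,\vartheta)}n\ge I_a(\theta,\lambda)-I_a(\theta,\vartheta)-\frac\eta2\ge I_a(\vartheta,\lambda)-\eta.$$

Arguing as for (4.6), we get, for large $N$ and all $\theta\in\Theta_m$,

$$R_N(\theta)\le[(1+\varepsilon)z_{m,M}(\theta)+C\varepsilon]\log N.\tag{4.8}$$

It remains to choose $M=M_m$. Conditions F1–F3 compare evidence only with numbers in $\{0\}\cup[\gamma_0,1]$. Hence an $(m,M)$-plan for $\theta$, with its amounts multiplied by a factor slightly above one, is an $(m,M+1)$-plan for all nearby parameters in $\Theta_m$.

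Let $U_{M,q}$ be the interior of $\{z_{m,M}<q\}$ in $\Theta_m$. By the preceding observation and Lemma 5, these sets increase with $M$ to an open set $U_q$ containing $\{\theta\in\Theta_m:z(\theta)<q\}$. Choose $M_m\ge m$ so that

$$\nu(U_q\setminus U_{M_m,q})\le m^{-4}\quad\text{for }q=1/m,2/m,\dots,m.$$

The Borel–Cantelli lemma gives $\limsup_mz_{m,M_m}(\theta)\le z(\theta)$ for $\nu$-almost every $\theta$. The same inequality holds wherever finite amounts suffice, since $M_m\to\infty$. Now apply (4.8) and Theorem 1. For countable $\Theta$, take $\nu$ positive at every point. □

## 5. The Bayes payoff

Uniformly good strategies need not exist. With independent arms, for example, the decision maker may have to pay for a large switch merely to look at an arm. With general precedence relations, a loss of order $N$ may be unavoidable. Pooled charges remove exactly the unavoidable part, and so give an expansion in all these cases.

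**Theorem 3.** *Let $\Theta$ be finite with a positive prior $\pi$, and let $z(\pi)$ be computed with pooled charges. Then $z(\pi)<\infty$, and*

$$\sup_\phi W_N(\pi)=V_N(\pi)-z(\pi)\log N+o(\log N).\tag{5.1}$$

*No identifiability or viability assumption is required.*

*Proof.* By Lemma 1, some fixed routing attains both $g(\Theta,o)$ and $h_N(\Theta,o)$ for infinitely many $N$. For these $N$, its continuation on each class $C$ of parameters not yet distinguished is optimal for $C$. Otherwise we could replace that continuation and improve the routing.

Thus all its switches have pooled charge zero for these $N$, and it stops only in states with $\Delta_\lambda=0$. The limits (2.4) vanish along its walks. In particular, $0$ is viable at the initial state.

Give every visit of this routing the same finite amount $M$, where $MI_a(\theta,\lambda)\ge1$ whenever $I_a(\theta,\lambda)>0$. In the plan of $\theta$, we then have $e_k\ge1$ outside the class of parameters that agree with $\theta$ on $B_k$. Conditions F1 and F3 follow.

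For F2, use the continuation of the routing on that class. Any other parameter follows a member of the class with which it agrees on the arms seen in the continuation, and stops when there is none. The family is therefore feasible and has finite cost, so $z(\pi)<\infty$.

By (2.7) and (4.7), some strategy has

$$V_N(\pi)-W_N(\pi)\le[z(\pi)+o(1)]\log N.$$

Conversely, take strategies whose payoffs are within $1$ of the supremum. By (2.7) and the positivity of $\pi$, they have $E_\lambda\min\{G^-(\lambda),N\}=O(\log N)$ for every $\lambda$. The reverse inequality now follows from (3.3) and (2.7). □

**Example.** Take two normal arms with variance $1/2$, so that information numbers are squared differences of means. Start at arm 1. Let $(\mu_1,\mu_2)$ be uniform on $\{1,3\}\times\{0,2,4\}$, and let each switch cost $N^\gamma$, with $0<\gamma<1$. The optimal routing tries arm 2 and returns if it is worse. Any other switch has exponent $\gamma$, so feasible plans follow these walks.

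On arrival at arm 2, the routing in F2 must give $(1,2)$ and $(3,2)$ the same instruction. If $\mu_1=1$, there is no evidence against $(1,2)$, so the instruction is to stop and $4z_0\ge1$. If $\mu_1=3$, the instruction is to return and $4z_0\ge\gamma$. These pulls are charged $4/3$ and $1/3$, respectively.

Before a return, F2 requires $z_1\ge1/4,\ 1/16,\ 1/4$ at $(1,0),(3,0),(3,2)$, where the pull charges are $1,3,1$. These amounts, with infinite amounts at the last visits, are feasible. Hence

$$\sup_\phi W_N(\pi)=\frac{17}6N-\frac32N^\gamma-\frac{27+4\gamma}{96}\log N+o(\log N).$$

With free switches, the coefficient of $\log N$ is $15/96$.

## 6. Precedence relations with costly returns

We now take the model of [5]. The arms form ordered groups $1,\dots,I$, and $o$ is in group 1. Switches within a group or to a later group cost $o(\log N)$. A switch to an earlier group costs $N^\gamma$ if $0<\gamma<1$. We write $\gamma=1$ for the case in which it is forbidden.

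Assume that the optimal arms of each parameter lie in a single group, and let $\Theta_i$ be the set on which this is group $i$. Assume also the following two consequences of the positive information criterion of [5]. No two distinct parameters agree on group 1. If $\lambda\in\Theta_i$ and $\lambda'\in\Theta_j$ with $j>i$, then

$$I_a(\lambda',\lambda)>0\quad\text{for all }a\in J(\lambda).\tag{6.1}$$

Fix $\theta\in\Theta_\ell$. For amounts $z_a\in[0,\infty]$ on groups $1,\dots,\ell$, let $D_k(\lambda)$ be the sum of $z_aI_a(\theta,\lambda)$ over groups $1,\dots,k$. Put $D_0=0$.

**Theorem 4.** *In this model A3 holds and uniformly good strategies exist. The constant $z(\theta)$ is the infimum of $\sum_a[\mu^*(\theta)-\mu_a(\theta)]z_a$ subject to*

$$D_k(\lambda)\ge\gamma\quad\text{for }\lambda\in\Theta_k,\ k<\ell,\tag{6.2}$$

$$D_\ell(\lambda)\ge1\quad\text{for }\lambda\in\mathcal B(\theta),\tag{6.3}$$

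*and*

$$D_k(\lambda)\ge1\quad\text{or}\quad D_k(\lambda')\ge\gamma\tag{6.4}$$

*whenever $k<\ell$, $i\le k<j$, and $\lambda\in\Theta_i$ and $\lambda'\in\Theta_j$ agree on groups $k+1,\dots,j$.*

*Proof.* A tour of group 1 gives A3. Let $\lambda\in\Theta_i$. Among switches that start in groups $1,\dots,i$, those that go backward or pass beyond group $i$ have exponent $\gamma$, and the others have charge $o(\log N)$. Switches within a group always have exponent zero, and no exponent exceeds $\gamma$.

Take a feasible plan, and let $z_a$ be its total amounts. By F1 and F3 with $\lambda=\theta$, the plan never goes backward and ends in $J(\theta)$. For $k<\ell$, consider its first switch into a group $k'>k$. The evidence at that switch is $D_k$. Applying F1 to this and the earlier switches gives $D_k\ge\gamma$ on $\Theta_1\cup\dots\cup\Theta_{k'-1}$. This proves (6.2).

If $\gamma=1$, then (6.4) follows from (6.2). Suppose that $\gamma<1$ and $D_k(\lambda')<\gamma$. Then $j\ge k'$, and the routing in F2 must keep $\lambda'$ within groups $k',\dots,j$. It gives $\lambda$ the same walk, which ends outside $J(\lambda)$. Hence $D_k(\lambda)\ge1$, proving (6.4).

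Finally, (6.3) follows from F3 if $J(\lambda)$ is reachable from group $\ell$, and from (6.2) otherwise.

Conversely, let $(z_a)$ satisfy the constraints. Visit all arms of groups $1,\dots,\ell$ in order, with these amounts, except that arms in $J(\theta)$ receive infinite amounts. End in $J(\theta)$. Then (6.2) gives F1, and (6.3) gives F3. For F2, it suffices to show that $D_k$ is viable at every arm of group $k+1$, for $0\le k<\ell$. The case $k=0$ uses no constraint and also proves that uniformly good strategies exist.

Use the following routing in groups $j=k+1,k+2,\dots$. Visit all arms of group $j$. Let $C$ be the class of parameters consistent with the laws found in groups $k+1,\dots,j$. We maintain that $C$ does not meet $\Theta_{k+1},\dots,\Theta_{j-1}$.

Suppose first that $D_k\ge\gamma$ throughout $C$. If $\gamma=1$, stop. Otherwise return to group 1, identify the parameter, and go to an optimal arm. In both cases (2.8) holds on $C$.

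In the remaining case, choose $\lambda'\in C$ with $D_k(\lambda')<\gamma$. By (6.2), its optimal group is $j$ or later.

- If it is later, then $C$ does not meet $\Theta_j$, by (6.1). Proceed to group $j+1$.
- If $\lambda'\in\Theta_j$, stop at an optimal arm of $\lambda'$. This arm is optimal for all of $C\cap\Theta_j$. By (6.1), every other member of $C$ lies in $\Theta_1\cup\dots\cup\Theta_k$, and so has $D_k\ge1$ by (6.4).

The forward switches have positive exponent only for members of $\Theta_1\cup\dots\cup\Theta_k$, which have $D_k\ge\gamma$. Thus (2.8) holds. □

**Corollary 3.** *For $\gamma=1$, the program in Theorem 4 reduces to (3.2)–(3.3) of Chan, Fuh and Hu* [5].

*Proof.* Condition (6.2) implies (6.4), and it implies (6.3) on $\Theta_1\cup\dots\cup\Theta_{\ell-1}$. By (6.1), the rest of $\mathcal B(\theta)$ lies in $\Theta_\ell$, where it is the bad set of [5]. □

**Corollary 4.** *Let $0<\gamma<1$. For every graph with $n$ vertices, none isolated, and vertex cover number $t$, there is a model with two groups, normal rewards, $n+2$ arms and $O(n^2)$ parameters in which*

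$$z(\theta)=\gamma n+(1-\gamma)t.\tag{6.5}$$

*In particular, computing $z(\theta)$ is NP-hard even when $\Theta$ is listed explicitly.*

*Proof.* Let all variances be $1/2$. Group 1 consists of $o$ and one arm for each vertex. Group 2 has a single arm $*$. Under $\theta$, the vertex arms have mean $0$, arm $*$ has mean $1$, and $o$ has mean $-1$.

Choose distinct numbers $m_{uv}\in(0,1)$, one for each ordered pair of adjacent vertices. Introduce parameters $\lambda_{uv}$ and $\lambda'_{uv}$, both giving arm $*$ mean $m_{uv}$. Under $\lambda_{uv}$, arm $u$ has mean $1$. Under $\lambda'_{uv}$, arm $v$ has mean $-\sqrt\gamma$. All other vertex arms have mean $0$. Give $o$ a different mean under each parameter, always within $\gamma/n$ of $-1$.

The assumptions of Theorem 4 hold, with $\lambda_{uv}\in\Theta_1$, with $\theta,\lambda'_{uv}\in\Theta_2$, and with $\mathcal B(\theta)=\emptyset$. Spreading $z_o$ equally over the vertex arms does not decrease any $D_1(\lambda)$ or increase the cost. So we may take $z_o=0$.

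Now (6.2) says that $z_u\ge\gamma$ for every vertex. Condition (6.4) says that $z_u\ge1$ or $z_v\ge1$ for every edge. Each vertex arm has gap $1$, which gives (6.5). For $\gamma=1/4$, all the data can be chosen rational and of polynomial size. □

In this example, comparing $\theta$ with one alternative at a time yields only (6.2), and hence only the bound $\gamma n$. For complete graphs, the true coefficient exceeds this by a factor that tends to $1/\gamma$.

Boone and Maillard [4] showed that regret constants can be hard to compute for communicating Markov decision processes. There the difficulty lies in an implicitly described set of alternatives. In Corollary 4 the alternatives are listed, and the constant is the value of a small linear program both when returns are free and when they are forbidden.

## 7. Appendix

*Proof of Lemma 1.* Divide the plan into at most $K$ epochs, on each of which the visited set is constant. Within an epoch, mark the first visit to each arm and the last visit of the epoch. Move all of the epoch's amount on an arm to its first marked visit. Between consecutive marks, erase loops in chronological order.

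Each epoch now consists of at most $K$ simple paths, followed by its original final instruction. It therefore has at most $K(K-1)+1\le K^2$ switches. Amounts have only moved earlier within their epoch, which gives (i) and (ii).

A family is compatible exactly when parameters that agree on the visited set of an epoch share that epoch, its final instruction and all earlier epochs. The construction acts on each epoch separately, which gives (iii). □

*Proof of Lemma 2.* We prove (2.7). The same argument with a point mass as prior gives (2.6).

Draw $\theta$ from $\pi$. Let $C_t$ be the class of parameters that agree with $\theta$ on $\phi_1,\dots,\phi_t$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $C_t$. The likelihood is constant on $C_t$. Hence the posterior given $\mathcal G_t$ is $\pi$ conditioned on $C_t$.

Write $g_t=g(C_t,\phi_t)$, $h_t=h_N(C_t,\phi_t)$ and $c_t=c_N(\phi_t,\phi_{t+1})$. Let $\Delta_t$ be the charge of pull $t$, and put

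$$\delta_t=g_t-g(C_t,\phi_{t+1})\ge0,\qquad\xi_t=c_t+h_N(C_t,\phi_{t+1})-h_t.$$

A routing from $b$ can be chosen separately on each class of parameters that agree on $b$. Therefore

$$E(g_{t+1}\mid\mathcal G_t)=g(C_t,\phi_{t+1}),\qquad E(h_{t+1}\mid\mathcal G_t)=h_N(C_t,\phi_{t+1}),$$

and $V_N(\pi)=NEg_1-Eh_1$. Since $\mu_{\phi_t}(\theta)=g_t-\Delta_t$, it follows that

$$V_N(\pi)-W_N(\pi)=E\Big[\sum_{t\le N}\Delta_t+\sum_{t<N}\{(N-t)\delta_t+c_t\}\Big]-Eh_1.$$

Let $\sigma\le N$ be a $(\mathcal G_t)$-stopping time. Drop the nonnegative terms after $\sigma$, and telescope the $h_t$. This gives

$$V_N(\pi)-W_N(\pi)\ge E\Big[\sum_{t\le\sigma}\Delta_t+\sum_{t<\sigma}\{(N-t)\delta_t+\xi_t\}-h_\sigma\Big],\tag{7.1}$$

with equality when $\sigma=N$.

Both $|\xi_t|$ and $h_t$ are at most $(K^3+1)\max c_N=o(N)$. If $\delta_t=0$, the term in braces equals the switching charge, or zero when there is no switch. Otherwise it is at most $C_0N$ for large $N$. Taking $\sigma=N$ proves the upper bound.

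For the lower bound, let $\sigma$ be the first $t\ge\lfloor N/2\rfloor$ with $\Delta_t=0$, truncated at $\lfloor3N/4\rfloor$. The positive values of $\delta_t$ and $\Delta_t$ are bounded away from zero. For large $N$, every term in braces with $t<\sigma$ is thus nonnegative.

If $\delta_t>0$ for some $t<\sigma$, or if $\Delta_\sigma>0$, then the integrand in (7.1) is at least $cN$. Otherwise $h_\sigma=0$, and the integrand is at least $G^-(\theta)$. □

*Proof of Lemma 4.* We prove a stronger statement by induction on $n$. Suppose that the hypothesis holds on a compact set $T\subset\Theta_m$, for a routing from an arm $b$ with at most $n$ switches. Then the conclusion holds on some open neighborhood $U$ of $T$ in $\Theta_m$, for a rule with at most $n$ switches.

For $x\in T$, let $T_x$ be the compact set of members of $T$ that agree with $x$ on $b$. They all receive the same first instruction.

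If it is to stop, as it must be when $n=0$, then $T_x\subset O^M_{(b)}$ for some $M$. Call this set $U_x$. If it is to go to $b'$, the remaining walks form a routing on $T_x$ from $b'$, and we apply the induction hypothesis to the sets $O^M_{(b,w)}$. In either case we obtain an open set $U_x\supset T_x$, constants $M_x$ and $\beta_x$, and a continuation that works on $U_x$.

By compactness there is $s_x>0$ such that

$$\{\lambda\in\Theta_m:\ \operatorname{dist}(\lambda,T)<s_x,\ \rho_b(\lambda,x)<3s_x\}\subset U_x.$$

Choose $x_1,\dots,x_r$ so that the sets $\{\rho_b(\cdot,x_i)<s_{x_i}\}$ cover $T$. Let $U$ be the part of their union in $\Theta_m$ at distance less than $\min_is_{x_i}$ from $T$. Put $M=\max_iM_{x_i}$ and $\beta=\min_i\min\{s_{x_i},\beta_{x_i}\}$.

Given the reading $x_b$, the rule takes the first $i$ with $\rho_b(x_b,x_i)<2s_{x_i}$ and uses the continuation for $x_i$. It stops if there is no such $i$. If $\lambda\in U$ and $\rho_b(\lambda,x_b)\le\beta$, then such an $i$ exists, and the chosen one has $\rho_b(\lambda,x_i)<3s_{x_i}$. Hence $\lambda\in U_{x_i}$, which completes the induction. □
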